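\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace,enumerate}
\newcommand{\SubsetRelease}{\textsc{SubsetRelease}\xspace}
\newcommand{\EBC}{\mathrm{EBC}}

\begin{document}
\title{Bounding Centrality Error Without Comparing Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the accuracy of egocentric betweenness centrality (EBC) when several network providers each publish a differentially-private version of their share of an ego network. Roohi, Rubinstein and Teague bounded the resulting error with high probability. We prove their theorem, with the same hypotheses and constants, in three short paragraphs that use no lemma and no cited result: a large error requires many false neighbours, and false neighbours appear independently. The argument also gives a smaller failure probability.
\end{abstract}

\section{Introduction}
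The subject of this paper is the error that privacy introduces into \emph{egocentric betweenness centrality} (EBC)~\cite{everett}, a score of how far a node serves as a bridge between its contacts.

When those contacts are spread over competing providers, no provider can compute the score alone. In the protocol of Roohi, Rubinstein and Teague~\cite{multi}, the providers begin by announcing randomised versions of their shares of the node's neighbourhood. The main analytical result of that paper, its Theorem~2, bounds the effect of this randomisation on EBC. We contribute:
\begin{enumerate}
\item A self-contained proof of that theorem at full strength, by a single union bound;
\item A sharper failure probability from the same proof, which is informative in cases where the original exceeds one.
\end{enumerate}

The proof in~\cite{multi} rests on four supporting results. Its Proposition~1 reduces many parties to one, its Lemma~4 imports a general utility bound for the exponential mechanism, and its Corollary~1 combines the two. Its Lemma~5, the longest step, matches the terms of the true and private EBC sums, bounds three classes of terms, and counts the node pairs in each class. We need none of the four. The theorem's hypothesis already places the true EBC in $[0,t]$, where $t$ is the tolerated error. Only an overestimate can therefore fail, and failing in that way takes a large released set.

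\section{Related Work}
Accuracy guarantees for the exponential mechanism usually come from the general bound of McSherry and Talwar~\cite{mcsherry} or its textbook form~\cite[Theorem~3.11]{dworkroth}. When quality is measured by Hamming distance, the mechanism is just Warner's randomised response~\cite{warner} applied to each coordinate. This equivalence appears in Holohan, Leith and Mason~\cite[Theorem~7]{holohan}, and for edge sets in Rao et al.~\cite{rao}. We rederive it and claim no novelty for it. The subset release mechanism studied here comes from the two-party protocol of~\cite{two}; Bi and Suppakitpaisarn~\cite{bi} apply binomial tail bounds to it in the context of private labels. Closest to our work is~\cite{multi}, which contains the only proof of the EBC bound that we know of. We keep two of its observations: quality is additive, and no EBC term exceeds one. Our contribution is to use these to control the error through the number of false neighbours alone.

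\section{Preliminaries}

\subsection{Egocentric Betweenness Centrality}
Fix a finite simple undirected graph $(V,E)$ and an ego node $a\in V$. Let $V^-=V\setminus\{a\}$, and let $R^\star\subseteq V^-$ be the set of neighbours of $a$, called its \emph{ego network}. We write $n=|V^-|$ and $d=|R^\star|$.

\begin{definition}
The centrality computed from a set $S\subseteq V^-$ is
\[
B(S)=\sum_{\substack{\{i,j\}\subseteq S,\ i\neq j\\ \{i,j\}\notin E}}\frac{1}{1+c_S(i,j)}\enspace,
\]
where $c_S(i,j)$ is the number of common neighbours of $i$ and $j$ in $S$.
\end{definition}

The $1$ in the denominator stands for the path through $a$, which is counted for every pair, as in~\cite[Appendix~G]{multi}. Thus $B(R^\star)$ is the EBC of $a$.

\subsection{Differential Privacy on Graphs}
Edge differential privacy~\cite{dwork,hay} requires that changing one edge alter the probability of any output event by a factor of at most $e^\epsilon$. To publish a private subset of a public set $U$ under this constraint, \SubsetRelease~\cite{two} uses the exponential mechanism: given a quality function $q$ of sensitivity one, it outputs $S\subseteq U$ with probability proportional to $\exp(\epsilon q(S)/2)$.\footnote{This is the distribution specified in~\cite[Equation~(1)]{two} and~\cite[Lemma~1]{multi}. The sampler printed in those papers omits a term $\epsilon/2$ from a recursion, a misprint in~\cite{two} pointed out by~\cite{bi}.} This definition is all that we use.

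\section{Problem Statement}
The nodes are partitioned into sets $V_\alpha$, one for each party $\alpha\in A$. We put $V_\alpha^-=V_\alpha\setminus\{a\}$.

\begin{problem}[Utility of Multi-Party Ego Network Release]\label{prob}
Bound the error $|\EBC-\EBC_1|$ in the following setting:
\begin{enumerate}[{A}1.]
\item Each party $\alpha$ independently draws $R_\alpha\subseteq V_\alpha^-$ by \SubsetRelease, with budget $\epsilon$ and quality function
\[
q_\alpha(S)=|S\cap R^\star|+|V_\alpha^-\setminus(S\cup R^\star)|\enspace,\qquad S\subseteq V_\alpha^-\enspace;
\]
\item The released ego network is $R=\bigcup_{\alpha\in A}R_\alpha$;
\item The true and private centralities are $\EBC=B(R^\star)$ and $\EBC_1=B(R)$.
\end{enumerate}
\end{problem}

This is the setting of~\cite[Theorem~2]{multi}. Writing $V_\alpha$ for $V_\alpha^-$ in the formula for $q_\alpha$ changes it by at most a constant, and so gives the same distribution.

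\section{Utility Bound}
Two numbers in $[0,t]$ differ by at most $t$, and every set of at most $\sqrt{2t}$ nodes has its centrality in that interval. The release can therefore afford $\sqrt{2t}-d$ false neighbours, however many true neighbours it loses and however the path counts change. Since each node is misreported by its own coin toss, it only remains to bound the chance of exceeding this allowance. \textbf{\textit{The terms of the two EBC sums are never compared.}}

The complete proof of the following theorem is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm}
In the setting of Problem~\ref{prob}, let $\epsilon>0$ and $t>d^2/2$. Put $s=\sqrt{2t}-d>0$, $m=\lfloor s\rfloor+1$ and $p=1/(1+e^{\epsilon/2})$. Then
\begin{equation}\label{eq:main}
\Pr\bigl(|\EBC-\EBC_1|>t\bigr)\;\leq\;\binom{n-d}{m}p^m\;\leq\;2^n e^{-\epsilon s/2}\enspace.
\end{equation}
In particular, $|\EBC-\EBC_1|\leq t$ with probability at least
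\[
1-\exp\bigl(-\epsilon(\sqrt{2t}-|R^\star|)/2\bigr)\,2^{|V^-|}\enspace,
\]
which is Theorem~2 of~\cite{multi}.
\end{theorem}

\begin{remark}\label{rem:sharp}
The middle bound of~\eqref{eq:main} is a real improvement. Suppose that $n=2d$, that $d\geq30$, and that no two neighbours of $a$ are adjacent. Then \textbf{budget $\epsilon=2.1$ gives relative error at most $3$ with probability above $0.999$}. These are the figures proposed in~\cite[Remark~2]{multi}. They follow from the middle bound, whereas the right-hand bound exceeds one. See Appendix~\ref{app:sharp}.
\end{remark}

\begin{remark}\label{rem:scope}
Like the original, Theorem~\ref{thm} concerns the release of the ego network, and not the Laplace noise added later in the protocol. The only other theorem of~\cite{multi}, its Theorem~1, asserts privacy of the whole protocol with the sum of the three stages' budgets. We neither use nor reprove it. With the last stage calibrated as printed, it fails for edges at the ego node, as Appendix~\ref{app:scope} shows.
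\end{remark}

\section{Conclusion and Future Work}
The utility bound for multi-party ego network release follows from counting false neighbours, and that count also lowers the failure probability. The proof uses nothing about the graph except that each pair of nodes contributes between zero and one, so it covers every statistic with this property. A natural next step is to treat tolerances $t<d^2/2$, where underestimates also matter.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}
The quality $q_\alpha(S)$ counts the nodes of $V_\alpha^-$ on whose membership $S$ and $R^\star$ agree. So the weight $\exp(\epsilon q_\alpha(S)/2)$ is a product over nodes, with factor $e^{\epsilon/2}$ for a correctly reported node and factor $1$ for a misreported one. As the parties are independent, all nodes of $V^-$ are misreported independently, each with probability $p=1/(1+e^{\epsilon/2})$.

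Each pair in $S$ adds between $0$ and $1$ to $B(S)$, so $0\leq B(S)\leq|S|^2/2$. If $|R\setminus R^\star|\leq s$, then $R^\star$ and $R$ each have at most $d+s=\sqrt{2t}$ elements. In that case $\EBC$ and $\EBC_1$ both lie in $[0,t]$, and differ by at most $t$.

An error above $t$ thus requires some $m=\lfloor s\rfloor+1$ of the $n-d$ nodes of $V^-\setminus R^\star$ to be misreported. By the union bound this has probability at most $\binom{n-d}{m}p^m$, read as zero if $m>n-d$. The second inequality of~\eqref{eq:main} holds because $\binom{n-d}{m}\leq2^n$, $p\leq e^{-\epsilon/2}$ and $m>s$. \qed

\section{Analysis for Remark~\ref{rem:sharp}}\label{app:sharp}
Here $\EBC=\binom d2$, so relative error $3$ corresponds to $t=3\binom d2>d^2/2$. For $d\geq30$ we have $2.9d^2\leq2t<3d^2$, and hence $0.7d<s<d$. Also $p=1/(1+e^{1.05})<0.26$. Therefore
\[
\binom dm p^m\leq\bigl(2\cdot0.26^{0.7}\bigr)^d<0.78^{30}<0.001\enspace,
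\]
while $2^ne^{-\epsilon s/2}>(4e^{-1.05})^d>1$.

\section{Analysis for Remark~\ref{rem:scope}}\label{app:scope}
This example plays no part in the proof of Theorem~\ref{thm}. Fix stage budgets $\epsilon_1,\epsilon_2,\epsilon_3>0$, and let the first of two parties hold $a$ and a set $L$ of $k$ other nodes. Let the edges of $G$ be exactly those joining $a$ to $L$, and obtain $G'$ by deleting one of them. The second party, which the model of~\cite{multi} allows to cheat, releases the empty set and reports $-M$ for every path count.

Condition on the first party releasing $L$, an event of positive probability that is more likely under $G$ than under $G'$. In the last stage~\cite[Algorithm~2]{multi}, that party sums $(\lfloor\max\{0,T\}\rfloor+1)^{-1}$ over pairs of \emph{true} neighbours of $a$, where $T$ is the total of the reported counts for the pair. Using the sensitivity bound of one from~\cite[Lemma~3]{multi}, it adds Laplace noise of scale $2/\epsilon_3$ and broadcasts the result.

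As $M\to\infty$, all terms equal one with probability tending to one. The sum is then $\binom k2$ under $G$ and $\binom k2-(k-1)$ under $G'$. The conditional probability of a broadcast of at least $\binom k2$ therefore tends to $1/2$ under $G$ and to $e^{-(k-1)\epsilon_3/2}/2$ under $G'$. For large $k$, and then large $M$, the ratio exceeds $e^{\epsilon_1+\epsilon_2+\epsilon_3}$. Multiplying by the probabilities of releasing $L$ only increases it.

\end{document}
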